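# The reach of local contamination in least absolute deviation spline regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Least absolute deviation (LAD) regression with B-splines is used to protect partially linear models of gene expression against contaminated responses. Since B-splines are local, contamination in a short range of the nonlinear covariate might be expected to do only local harm. We determine how far it reaches. First consider the model without linear terms, with any order $r\ge2$, any simple knots, and almost any design having at least $r$ points per knot interval. We identify exactly which coefficients can be driven to infinity by altering the first $m$ responses in covariate order. For cubic splines with $K\ge7$ equal knot intervals and a locally nearly uniform design, either none can or all can. The transition occurs within the first fifth of the first interval, and the worst-case attenuation per knot tends to $2-\sqrt3$ as the design becomes uniform.

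Next add a fixed number of bounded linear covariates with a bounded conditional density. Suppose that the nonlinear covariate has a continuous positive density, $K\to\infty$, and $K\log K=o(n)$. Then every unpenalized linear coefficient has a breakdown point of exact order $1/K$. With discontinuous piecewise cubics on the same knots, that breakdown point stays bounded away from zero. The results also hold for Huber's loss with fixed scale and for global minimizers with a fixed minimax concave penalty.

**Keywords:** Breakdown point; Canonical points; Least absolute deviation; Partially linear model; Total positivity

## 1. Introduction

The expression of a gene can depend on its own (*cis*-acting) copy number variation (CNV) and on other (*trans*-acting) CNVs. Wu et al. [20] model the *cis* effect by a cubic spline and the *trans* effects linearly. They use the LAD loss because expression measurements can be contaminated, and they add a minimax concave penalty (MCP) and a signed network penalty. Some of their fitted curves have bumps near the boundary, which they advise reading with caution.

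This raises a question. Suppose that the responses of a few samples with extreme *cis* values are grossly wrong. Is the damage confined to that end of the curve, or can it reach the other end and the *trans* effects?

The breakdown of LAD regression with a fixed design is well understood for the parameter vector as a whole [5, 7, 8, 13]. It is governed by whether a set of observations can carry half of the $\ell_1$ norm of some fitted vector. Benyamini et al. [1] study the corresponding problem in approximation theory. For splines, this criterion readily gives a breakdown point of order $1/K$, because one B-spline can be captured. It does not say which other coefficients follow, so it leaves open whether the linear effects are safe.

Other work points towards locality. For least squares splines, influence decays geometrically for arbitrary knots [14], although a single response has unbounded influence. Local computation of $L_1$ spline fits is studied in [6]. Consistency for partially linear quantile regression and for spline M-estimators is established in, among others, [3, 19]. Those results concern uncontaminated data. We know of no result that identifies the individual coefficients of a LAD spline fit that break down.

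In this article, we give an exact finite-sample answer for contamination of a tail, and use it to find the order of the breakdown point of the linear effects. The tools come from $L_1$ approximation: the canonical sign changes of Hobby and Rice [9] and Micchelli [12], and the total positivity of B-splines [2]. Our interlacing lemma adapts an idea from Markov–Krein theory [11] to discrete designs and to splines, which can vanish on intervals. The constant $2-\sqrt3$ is familiar from cubic spline interpolation [18].

Section 2 describes the setting. The results are stated in Section 3 and discussed in Section 4. All proofs are in the Appendix.

## 2. Data and model settings

Fix one gene. For sample $i$, let $y_i$ be its expression, $x_i$ its *cis*-acting CNV, and $z_i\in\mathbb R^s$ the *trans*-acting CNVs included in the model
$$y_i=f(x_i)+z_i^\top\alpha+\varepsilon_i .$$
No assumption on $f$ or on the errors is needed. Order the samples so that $0<x_1<\dots<x_n<K$, and write $Z=(z_1,\dots,z_n)^\top$.

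Split $[0,K]$ into $K\ge2$ knot intervals, not necessarily of equal length. Let $\mathcal S$ be the space of splines of order $r\ge2$ with simple interior knots. It has dimension $L=K+r-1$ and contains the intercept. Let $B_1,\dots,B_L$ be the usual B-splines with $r$-fold boundary knots. They sum to one, and on $(0,K)$ the function $B_j$ is positive exactly on $(t_j,t_{j+r})$. We write $u\perp\mathcal S$ if $\sum_iu_ig(x_i)=0$ for all $g\in\mathcal S$.

Consider the objective
$$Q(\gamma,\alpha;y)=\sum_{i=1}^n\Big|y_i-\sum_{j=1}^L\gamma_jB_j(x_i)-z_i^\top\alpha\Big|+nP(\alpha).$$
Here $P$ is a polyhedral seminorm that does not depend on $y$, such as zero or the network penalty
$$P(\alpha)=\lambda_3\sum_{j<t}|a_{jt}|\,|\alpha_j-\operatorname{sgn}(a_{jt})\alpha_t|$$
of [20]. Fix $D\ge0$, and call $(\hat\gamma,\hat\alpha)$ a *fit* if its objective value is within $D$ of the minimum. The MCP is bounded, so for fixed tuning parameters and a suitable $D$, every global minimizer of the criterion in [20] is a fit. The same is true when Huber's loss with fixed scale replaces the absolute value.

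Let $E\subset\{1,\dots,n\}$ be a set of samples.

- $E$ *breaks* a coefficient if, for some vector $v$ supported on $E$, that coefficient diverges for every choice of fits to $y+Mv$ as $M\to\infty$.
- A coefficient is *protected* from $E$ if it is bounded over all fits to all $y+v$ with $v$ supported on $E$.

The *breakdown point* of a coefficient is the smallest $|E|/n$ for which it is not protected. Only responses are altered.

## 3. Breakdown properties

### 3.1. The exact reach of tail contamination

Call $h\in[-1,1]^n$ a *canonical vector* if $h\perp\mathcal S$ and there are indices $0=i_0<i_1<\dots<i_L<i_{L+1}=n+1$ such that, with $\tau_j=x_{i_j}$,
$$h_i=(-1)^j\quad(i_j<i<i_{j+1}),\qquad |h_{i_j}|<1,\qquad B_j(\tau_j)>0 .$$
The points $\tau_1,\dots,\tau_L$ are its *nodes*. The design points with $i_j<i<i_{j+1}$ form *gap* $j$.

**Lemma 1.** *For Lebesgue almost every design with at least $r$ points in each knot interval, the following hold.*

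(a) *If $u\in[-1,1]^n$ and $u\perp\mathcal S$, then no nonzero spline vanishes on $\{x_i:|u_i|<1\}$.*

(b) *A canonical vector exists.*

We impose the following condition throughout.

(C1) Each knot interval contains at least $r$ design points, and the design lies outside the null set of Lemma 1.

Fix a canonical vector. Call $j\in\{1,\dots,L-1\}$ a *barrier* if $B_j(\tau_{j+1})=0$, and count $0$ and $L$ as barriers too. Let $b(q)$ be the smallest barrier that is at least $q$. For $l\le q$, let
$$p_l=B_l+\sum_{j>q}p_{lj}B_j$$
be the spline of this form that vanishes at $\tau_{q+1},\dots,\tau_L$. It is unique by (1) in the Appendix.

**Theorem 1.** *Assume (C1) and $s=0$. Let $E=\{1,\dots,m\}$, and let $q$ be the number of nodes among $x_1,\dots,x_m$.*

(a) *$E$ breaks $\hat\gamma_j$ for every $j\le b(q)$.*

(b) *$\hat\gamma_j$ is protected from $E$ for every $j>b(q)$.*

(c) *There is a finite $R$, depending only on the knots, the uncontaminated data and $D$, such that after any contamination of $E$ every fit satisfies*
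$$|\hat\gamma_j|\le\sum_{l\le q}|p_{lj}|\,|\hat\gamma_l|+R\qquad(j>q).$$

Thus nothing breaks until the contamination includes the first node. After that, the breakdown extends exactly to the next barrier, however distant it is. The right tail is treated by reflection.

### 3.2. The linear effects

Call the nodes *connected* if $B_j(\tau_{j+1})>0$ and $B_{j+1}(\tau_j)>0$ for all $j<L$. This means that there is no interior barrier in either direction.

(C2) $s\ge1$, $n\ge L+s$, and $Z$ has a Lebesgue density given the design.

**Theorem 2.** *Assume (C1) and (C2), and suppose that the nodes are connected. Let $E=\{1,\dots,i_1\}$, or let $E=\{i_j,\dots,i_{j+1}\}$ for any $1\le j<L$. There is a vector $v$, supported on $E$ and not depending on $y$ or $Z$, for which the fits to $y+Mv$ almost surely have the following properties.*

(a) *If $P\equiv0$, then $\liminf_{M\to\infty}|\hat\alpha_t|/M>0$ for every $t=1,\dots,s$.*

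(b) *For general $P$, we have $\liminf_{M\to\infty}\|\hat\alpha\|/M>0$ whenever $|h^\top Za|>nP(a)$ for some $a$. For the network penalty, this holds whenever $P(a)=0$ for some $a\ne0$.*

By (a), a global minimizer with the MCP alone eventually selects every *trans*-acting CNV in the model, including those with no effect. By (b), the network penalty does not prevent breakdown if the network has an isolated node, or a connected component all of whose edges are positive.

### 3.3. Cubic splines with equally spaced knots

For linear splines the nodes are never connected, since $B_1(\tau_2)$ and $B_3(\tau_2)$ cannot both be positive. The cubic splines used in [20] behave differently.

(C3) $r=4$, $K\ge7$, and the knots are the integers. For each $j$ there is $n_j>0$ such that
$$\big|\,n_j^{-1}\#\{i:x_i\in I\}-|I|\,\big|\le\epsilon$$
for every interval $I$ in the support of $B_j$.

**Theorem 3.** *Put $\mu=2-\sqrt3$. There are absolute constants $\epsilon_0,c,C>0$ such that the following hold under (C1) and (C3) with $\epsilon\le\epsilon_0$.*

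(a) *There is a canonical vector with connected nodes and $0.1\le\tau_1\le0.2$. Any three adjacent knot intervals contain two consecutive nodes. In particular, when $s=0$, every $\hat\gamma_j$ is protected from $\{1,\dots,m\}$ if $m<i_1$, and every $\hat\gamma_j$ is broken by it if $m\ge i_1$.*

(b) *When $s=0$ and $q\ge1$, every fit in Theorem 1 satisfies*
$$|\hat\gamma_j|\le C(\mu+C\epsilon)^{j-q}\max_{l\le q}|\hat\gamma_l|+R\qquad(j>q).$$

(c) *When $s=0$, there is $v$ supported on $\{1,\dots,i_1\}$ with $\|v\|_\infty\le C$ for which the fits to $y+Mv$ satisfy*
$$\lim_{M\to\infty}|\hat\gamma_j|/M\ge c(\mu-C\epsilon)^j\qquad(j\le K).$$

Finally, consider random designs.

(C4) The unordered pairs $(x_i/K,z_i)$ are independent copies of a fixed random vector. Its first component has a continuous positive density $w$ on $[0,1]$. Its second component is bounded in $\mathbb R^s$, $s\ge1$, and has a uniformly bounded conditional density given the first. The knots are the integers, $K\to\infty$, and $K\log K/n\to0$.

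**Theorem 4.** *Assume (C4) and $P\equiv0$. There is $c>0$ such that, with probability tending to one:*

(a) *With cubic splines, the breakdown point of every $\hat\alpha_t$ lies between $c/K$ and $\{w(0)/5+o(1)\}/K$.*

(b) *If $\mathcal S$ is replaced by all piecewise cubics on the same knots, with no continuity constraints, the breakdown point of every $\hat\alpha_t$ is at least $c$.*

The larger model therefore has the more robust linear effects. In both models a few outliers can capture one knot interval. The smoothness constraints carry that failure to the others.

## 4. Discussion

The locality of B-splines does not by itself localize the breakdown of a LAD fit. For tail contamination, the deciding feature is the position of the canonical nodes relative to the knots. This depends only on the covariate values.

The results describe worst cases and have several limits. By Theorem 3, the distortion near the boundary must be roughly $3.7^d$ times as large as the effect it transmits across $d$ knots. The phenomenon therefore matters most when there are few knots or very large errors. Designs whose density changes steeply between knots are covered by Theorem 1 but not by Theorem 3. For interior windows, Theorem 2 gives only a sufficient condition for breakdown. The constants in Theorem 4 are not sharp. Local solutions of the nonconvex problem and data-driven tuning are not covered.

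## Appendix. Proofs

### A.1. Preliminaries

*Total positivity.* Write
$$\Delta(j_1,\dots,j_d\mid\xi_1,\dots,\xi_d)=\det\{B_{j_b}(\xi_a)\}_{a,b}.$$
De Boor [2] proved that, for increasing indices and increasing points,
$$\Delta\ge0,\qquad\text{and}\qquad\Delta>0\iff B_{j_a}(\xi_a)>0\ \text{ for all }a.\tag{1}$$
By Cramer's rule, the inverse of a nonsingular matrix of this kind has a checkerboard sign pattern. Hence, if $\xi_{q+1}<\dots<\xi_L$ and $B_j(\xi_j)>0$, every $g=\sum_{j>q}c_jB_j$ satisfies
$$(-1)^jg(\xi_j)\ge0\ \text{ for all }j>q\quad\Longrightarrow\quad(-1)^jc_j\ge0\ \text{ for all }j>q.\tag{2}$$

*Certificates.* Identify $\gamma$ with $g=\sum_j\gamma_jB_j$. The pair $(g,\alpha)$ minimizes $Q(\cdot\,;v)$ if and only if there is $u\in[-1,1]^n$ such that:

- $u\perp\mathcal S$ and $-Z^\top u\in n\,\partial P(\alpha)$;
- $u_i$ is the sign of $g(x_i)+z_i^\top\alpha-v_i$ whenever this residual is nonzero.

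We call $u$ a certificate. By linear programming duality, a certificate for one minimizer is a certificate for all. In particular, every minimizer has zero residual wherever $|u_i|<1$.

*Removing the uncontaminated data.* The function $Q(\cdot\,;v)$ is a maximum of finitely many affine functions whose linear parts do not depend on $v$. Hoffman's bound [10] says that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation, with a constant depending only on the constraint matrix. Thus the distance from $\theta$ to $\arg\min Q(\cdot\,;v)$ is at most $H\{Q(\theta;v)-\min Q(\cdot\,;v)\}$, with $H$ free of $v$. Since $|Q(\cdot\,;y+v)-Q(\cdot\,;v)|\le\|y\|_1$,
$$\text{every fit to }y+v\text{ is within }H(D+2\|y\|_1)\text{ of a minimizer of }Q(\cdot\,;v).\tag{3}$$
Also, the minimizers for $Mv$ are $M$ times those for $v$.

**Proof of Lemma 1.** (a) Fix the knot interval of each design point, the set $F=\{i:|u_i|<1\}$, and the signs $u_i$ for $i\notin F$. There are finitely many choices.

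Fix values $(x_i)_{i\in F}$ at which some nonzero spline $g$ vanishes. We may take $g$ nonconstant: this is automatic if $F\ne\emptyset$, and otherwise we take $g(x)=x$. Being continuous, $g$ is nonconstant on some knot interval. It has at most $r-1$ zeros there, so that interval contains a design point outside $F$. The necessary condition $\sum_{i\notin F}u_ig(x_i)=0$ is therefore a nontrivial polynomial equation in $(x_i)_{i\notin F}$. The exceptional set is semialgebraic, and Fubini's theorem shows that it is null.

(b) Append a zero column to $\{B_j(x_i)\}$. The resulting $n\times(L+1)$ matrix has nonnegative minors, and $n\ge rK>L$. By Whitney's density theorem (see [16, Chapter 2]), it is a limit of matrices all of whose minors are positive.

For each such matrix, take a basic LAD regression of the last column on the others. It interpolates at some rows $i_1<\dots<i_L$. For $i_j<i<i_{j+1}$, the last column minus its fitted value equals $(-1)^{L-j}$ times a ratio of positive minors. Up to a global sign, the certificate therefore equals $(-1)^j$ on these rows.

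Pass to a convergent subsequence with fixed $i_1,\dots,i_L$. The limit $h$ satisfies $h\perp\mathcal S$ and has the required signs. By (a), all $L$ entries $h_{i_j}$ have modulus below one, and $\{B_j(\tau_a)\}$ is nonsingular. Then (1) gives $B_j(\tau_j)>0$. ∎

### A.2. Proof of Theorem 1

**Lemma 2.** *If $u\in[-1,1]^n$ and $u\perp\mathcal S$, there are indices $e_1<\dots<e_L\le n$ with*
$$i_j\le e_j\le i_{j+1},\qquad B_j(x_{e_j})>0,\qquad(-1)^ju_{e_j}<1 .$$

*Proof.* Put $d=h-u$. Then $d\perp\mathcal S$, and $(-1)^ld_i\ge0$ on gap $l$.

If $(-1)^jd_{i_j}\ge0$, take $e_j=i_j$. This works because $|h_{i_j}|<1$. Otherwise, we claim that some $i\in(i_j,i_{j+1}]$ has $B_j(x_i)>0$ and $(-1)^jd_i>0$, and we take this $i$ as $e_j$. The resulting indices are strictly increasing: if $e_j=i_{j+1}$, then $(-1)^{j+1}d_{i_{j+1}}<0$, so $e_{j+1}>i_{j+1}$.

Suppose that the claim fails. Then
$$(-1)^{j-1}d_i\ge0\quad\text{for all }i\in[i_j,i_{j+1}]\text{ with }B_j(x_i)>0,\tag{4}$$
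with strict inequality at $i_j$. Put $k=\max\{j,b(j)-1\}$ and
$$g(x)=\Delta(1,\dots,k\mid\tau_1,\dots,\tau_{j-1},x,\tau_{j+2},\dots,\tau_{k+1}),$$
where the last group of points is empty if $k=j$. By (1) and the definition of $b(j)$, we have $g(\tau_j)>0$. We check that $(-1)^{j-1}d_ig(x_i)\ge0$ for every $i$. Signs below are weak.

- To the left of $\tau_j$, the spline $g$ vanishes at the nodes and has sign $(-1)^{j-1-l}$ on gap $l$.
- Suppose that $b(j)=j$. For $x\ge\tau_j$ we have $g(x)\ge0$, and $g(x)\ne0$ only if $B_j(x)>0$. Such design points have index below $i_{j+1}$, so (4) applies.
- Suppose that $b(j)>j$. On $[\tau_j,\tau_{j+1}]$ we have $B_j>0$ and $g\ge0$, so (4) applies. For $j<l\le b(j)$, the sign of $g$ on gap $l$ is $(-1)^{l-j-1}$. Finally, $g$ vanishes at $\tau_{j+2},\dots,\tau_{b(j)}$ and, if $b(j)<L$, from $\tau_{b(j)+1}$ onward.

The term at $i_j$ is strictly positive, which contradicts $d\perp\mathcal S$. ∎

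*Parts (b) and (c).* Let $g=\sum\gamma_jB_j$ minimize $Q(\cdot\,;v)$, where $v$ is supported on $E$. Apply Lemma 2 to a certificate and put $\eta_j=x_{e_j}$. For $j>q$ we have $v_{e_j}=0$, and so $(-1)^jg(\eta_j)\le0$.

Define $\tilde p_l$ in the same way as $p_l$, with $\eta_j$ in place of $\tau_j$. The spline $g-\sum_{l\le q}\gamma_l\tilde p_l$ lies in the span of $B_{q+1},\dots,B_L$ and agrees with $g$ at $\eta_{q+1},\dots,\eta_L$. By (2),
$$(-1)^j\gamma_j\le\sum_{l\le q}|\tilde p_{lj}|\,|\gamma_l|\qquad(j>q).$$

Next, we have
$$p_l(x)=\frac{\Delta(l,q+1,\dots,L\mid x,\tau_{q+1},\dots,\tau_L)}{\Delta(q+1,\dots,L\mid\tau_{q+1},\dots,\tau_L)},$$
and likewise for $\tilde p_l$. By (1), each of $p_{lj}$, $\tilde p_{lj}$ and $p_l(\eta_j)$ has weak sign $(-1)^{j-q}$. Applying (2) to $(-1)^q(p_l-\tilde p_l)$ at the points $\eta_j$ gives $|\tilde p_{lj}|\le|p_{lj}|$. Repeating the argument for $-g$ and $-v$, we obtain
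$$|\gamma_j|\le\sum_{l\le q}|p_{lj}|\,|\gamma_l|\qquad(j>q).$$
Together with (3), this proves (c).

The functions $B_1,\dots,B_{b(q)}$ vanish at every $\tau_j$ with $j>b(q)$. Hence the $p_{lj}$ with $j>b(q)$ solve a nonsingular homogeneous system and are zero. This proves (b).

*Part (a).* Let $\phi_l$ be the spline equal to one at $\tau_l$ and zero at the other nodes. By (1), it has weak sign $(-1)^{j-l}$ on gap $j\ge l$. For $l\le q$, set $v_i=\phi_l(x_i)\mathbf 1(i\le i_l)$. Then $(-1)^lh$ is a certificate for $\phi_l$. Every minimizer must interpolate $v$ at the nodes, so $\phi_l$ is the only one.

For $j\ge l$, the $j$th coefficient of $\phi_l$ is a nonzero multiple of the minor obtained by deleting $\tau_l$ and $B_j$. By (1), this minor is nonzero exactly when $B_a(\tau_{a+1})>0$ for $l\le a<j$, that is, when $j\le b(l)$. Take $l=\min(j,q)$ and apply (3). ∎

### A.3. Proof of Theorem 2

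We first find $g\in\mathcal S$ and $\sigma\in\{-1,1\}$ such that, outside $E$, the spline $g$ vanishes at the nodes and $\sigma h_ig(x_i)>0$ at all other design points.

For $E=\{1,\dots,i_1\}$, take $g=\phi_1$ and $\sigma=-1$. Strictness follows from (1), because connectedness makes $B_l$ positive on gap $l$ and, for $l<L$, at $\tau_{l+1}$.

For $E=\{i_j,\dots,i_{j+1}\}$, let $\xi(x)$ denote the list $\tau_1,\dots,\tau_{j-1},x,\tau_{j+2},\dots,\tau_L$. Take $\sigma=(-1)^{j-1}$ and
$$g(x)=\Delta\{1,\dots,L-1\mid\xi(x)\}+\Delta\{2,\dots,L\mid\xi(x)\}.$$
Both terms have weak sign $\sigma(-1)^l$ on gap $l\ne j$. After sorting the points, (1) and connectedness show that the first term is nonzero on gaps $l<j$ and the second on gaps $l>j$.

Set $v_i=g(x_i)$ at the nodes in $E$, and $v_i=g(x_i)-\sigma h_i$ at the other points of $E$. The residual $g(x_i)-v_i$ vanishes at every node and has strict sign $\sigma h_i$ elsewhere. In the model without linear terms, $g$ is therefore the unique minimizer. Its only certificate is $\sigma h$, since the entries at the nodes are determined by orthogonality.

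*Part (b).* Almost surely the full design matrix has full column rank, so the set of minimizers of $Q(\cdot\,;v)$ is compact. If one of them has $\alpha=0$, its spline part is $g$ and its certificate is $\sigma h$. This forces $|h^\top Za|\le nP(a)$ for all $a$. Otherwise $\|\alpha\|$ is bounded away from zero on the set of minimizers, and (3) gives the assertion.

If the network penalty vanishes at $a\ne0$, it also vanishes at the vector of signs of $a$. Almost surely $h^\top Za'\ne0$ for all nonzero $a'\in\{-1,0,1\}^s$. This proves the last statement, even if the network is computed from $Z$.

*Part (a).* Let $(g',a)$ be any minimizer. As above, $a\ne0$ almost surely. Take a certificate $u$, and let $F=\{i:|u_i|<1\}$. By Lemma 1(a), the restriction $\mathcal S|_F$ has dimension $L$.

We show that $|F|\ge L+s$ almost surely. Fix a smaller set $F$ with $\dim\mathcal S|_F=L$, and fix signs on its complement, which is nonempty. The vectors orthogonal to $\mathcal S$ with these signs, if any, form an affine space of dimension at most $s-1$ that omits zero. Its linear span has dimension at most $s$, so $Z^\top$ is almost surely injective on it. None of these vectors can then satisfy $Z^\top u=0$. There are finitely many choices of set and signs.

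The residuals vanish on $F$. In the quotient $\mathbb R^F/\mathcal S|_F$, which has dimension at least $s$, the images of $v$ and of the columns of $Z$ therefore satisfy
$$\bar v=\sum_ta_t\bar Z_t .$$
Almost surely, for all such $F$, the $\bar Z_t$ are linearly independent, and a nonzero $\bar v$ is not in the span of any $s-1$ of them. Since $a\ne0$, it follows that $\bar v\ne0$ and that every $a_t\ne0$. Compactness and (3) finish the proof. ∎

### A.4. Proof of Theorem 3

Constants in this subsection are absolute, and $L=K+3$.

*Part (a).* Define
$$J_1=[0.1,0.2],\quad J_2=[0.4,0.65],\quad J_3=[1,1.4],$$
$$J_j=[j-2.25,\ j-1.75]\quad(4\le j\le L-3),$$
and let $J_{L+1-j}=K-J_j$ for $j\le3$. For $\tau\in\prod_jJ_j$, let $h_\tau$ be the function that starts at $+1$ and changes sign at each $\tau_l$. With $T_j(x)=\int_x^KB_j$, put
$$\Phi_j(\tau)=\frac{(-1)^{j-1}}2\int_0^Kh_\tau B_j=(-1)^{j-1}\Big\{\tfrac12T_j(0)+\sum_l(-1)^lT_j(\tau_l)\Big\}.$$
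Writing $U_a=(a-x)_+^4$, we have
$$T_1=\frac{U_1}4,\qquad T_2=\frac{U_2-8U_1}{16},\qquad T_3=\frac{U_3}{24}-\frac{3U_2}{16}+\frac{3U_1}8,$$
$$T_4=\frac{U_4-4U_3+6U_2-4U_1}{24}.$$
The interior B-splines are translates of $B_4$.

Since $\partial\Phi_j/\partial\tau_l=(-1)^{j-l}B_j(\tau_l)$, the extremes of $\Phi_j$ on a face of the box occur at known vertices. For the maximum, the other $\tau_l$ are at their right ends when $l-j$ is even and at their left ends otherwise. For the minimum, the reverse holds. Substitution gives the following values, rounded to four places.

| $j$ | 1 | 2 | 3 | 4 | 5 | $6,\dots,L-5$ |
|---|---|---|---|---|---|---|
| $\max\Phi_j$ when $\tau_j=\min J_j$ | −0.0066 | −0.0458 | −0.0257 | −0.0951 | −0.0730 | −0.0739 |
| $\min\Phi_j$ when $\tau_j=\max J_j$ | 0.0264 | 0.0091 | 0.0433 | 0.0202 | 0.0739 | 0.0739 |

By reflection, the last five $\Phi_j$ are also negative on their left faces and positive on their right faces, with margin at least $0.006$.

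We transfer these signs to the design. Let $\nu_j$ range over the real interval
$$[\#\{x_i<\min J_j\},\ \#\{x_i\le\max J_j\}].$$
Let $h_i(\nu)$ be the average over $(i-1,i]$ of the function that starts at $+1$ and changes sign at each $\nu_j$. Choose $\tau_j\in J_j$ with $|\nu_j-\#\{x_i\le\tau_j\}|\le1$, matching endpoints with endpoints.

Condition (C3) implies $1/n_j\le\epsilon$. Since $h_\tau B_j$ has uniformly bounded variation, integration by parts gives
$$\frac{(-1)^{j-1}}{2n_j}\sum_ih_i(\nu)B_j(x_i)=\Phi_j(\tau)+O(\epsilon).\tag{5}$$
The left side is continuous in $\nu$. For small $\epsilon_0$, it has opposite signs on the two faces in direction $j$. The Poincaré–Miranda theorem [17] therefore gives a $\nu$ at which all $L$ sums vanish.

By Lemma 1(a), at least $L$ entries of $h(\nu)$ have modulus below one. So every $\nu_j$ is a noninteger, and $h(\nu)$ is a canonical vector with nodes $\tau_j=x_{\lceil\nu_j\rceil}\in J_j$. Connectedness and the other statements about the nodes follow from the positions of the $J_j$. Theorem 1 gives the rest of (a).

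*Location of the nodes.* Put $\xi_j=\tau_j-(j-2)$, and let $\beta(x)=B_4(x+2)$. For $6\le j\le L-5$, (5) gives
$$\Phi_j(\tau)=\sum_{|l|\le2}(-1)^l\int_0^{\xi_{j+l}}\beta(l+x)\,dx=O(\epsilon).$$
For $|\xi|\le1/4$, the modulus of $\int_0^\xi\beta(l+x)\,dx$ is at least $0.61|\xi|$ if $l=0$. It is at most $0.24|\xi|$ if $|l|=1$, and at most $|\xi|/384$ if $|l|=2$. Hence
$$|\xi_j|\le0.81\max_{|l|\le2}|\xi_{j+l}|+C\epsilon .$$
Iteration yields, for $4\le j\le L-3$,
$$|\xi_j|\le C\omega_j,\qquad\omega_j=0.9^{\min(j,L-j)}+\epsilon .$$
In this range, the values of $B_{j-2},\dots,B_{j+2}$ at $\tau_j$ are therefore
$$(0,\ 1/6,\ 2/3,\ 1/6,\ 0)+O(\omega_j).\tag{6}$$

Two further facts follow from $\tau_j\in J_j$. First, $B_j(\tau_j)\ge0.51$ for all $j$, so the other B-splines sum to at most $0.49$ at $\tau_j$. Second, $B_i(\tau_j)=0$ for $|i-j|\ge3$, except for $B_4(\tau_1)$ and $B_{L-3}(\tau_L)$.

*Part (b).* Only $l\ge q-2$ contribute to Theorem 1(c). Fix such an $l$ and write $a_j=|p_{lj}|$. The diagonal dominance just noted gives $a_j\le1$. For $j\ge q+4$, the equation $p_l(\tau_j)=0$ and the alternating signs of the coefficients give
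$$B_j(\tau_j)a_j\le\sum_{i-j\text{ odd}}B_i(\tau_j)a_i .\tag{7}$$
For $q+3\le j\le L-3$, a positive maximum of $(a_i)_{i\ge j}$ cannot occur at $i>j$, by (7) and diagonal dominance. Thus $a_j=\max_{i\ge j}a_i$.

Put $\rho_j=a_{j+1}/a_j\in[0,1]$, with $0/0=0$. By (6) and (7),
$$\rho_{j-1}\le\frac1{4-\rho_j}+C\omega_j\qquad(q+4\le j\le L-3).$$
On $[0,1]$, the map $\rho\mapsto1/(4-\rho)$ is increasing, has Lipschitz constant $1/9$, and fixes $\mu$. Backward iteration gives $\rho_j\le\mu+C\omega_j$. Since $\sum_j(\omega_j-\epsilon)$ is bounded, multiplication gives $a_j\le C(\mu+C\epsilon)^{j-q}$. The boundedly many indices outside the stated range affect only $C$. Theorem 1(c) now proves (b).

*Part (c).* Take $q=l=1$ and $a_1=1$. All $a_j$ are positive, because there is no interior barrier. Now (7) holds for every $j\ge2$, so $a_j=\max_{i\ge j}a_i$ for all $j\le L-3$. For $2\le j\le L-3$, the equation $p_1(\tau_j)=0$ then gives
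$$\rho_{j-1}\ge B_{j-1}(\tau_j)-B_{j-2}(\tau_j)/\rho_{j-2},$$
where the last term is absent for $j=2$. At each point of $J_j$, one of two cases holds:

- $B_{j-2}=0$ and $B_{j-1}\ge1/25$;
- $B_{j-2}\le1/256$ and $B_{j-1}\ge1/6$.

As $1/6-25/256>1/25$, induction gives $\rho_j\ge1/25$ for $j\le L-4$. Together with (6), this yields
$$\rho_{j-1}=\frac1{4-\rho_j}+O(\omega_j)\qquad(4\le j\le L-3).$$
Hence $|\rho_j-\mu|\le C\omega_j$. Using $\rho_j\ge1/25$ near the two ends, we obtain $a_j\ge c(\mu-C\epsilon)^j$ for $j\le L-3=K$.

Finally, $\phi_1=p_1/p_1(\tau_1)$, where $|p_1|\le1$ and $0.02\le p_1(\tau_1)\le1$. The vector $v_i=\phi_1(x_i)\mathbf 1(i\le i_1)$ therefore has $\|v\|_\infty\le50$. Its unique minimizer is $\phi_1$, and (3) proves (c). ∎

### A.5. Proof of Theorem 4

Fix $\epsilon>0$. Chernoff's inequality on a grid of spacing proportional to $\epsilon$, together with the uniform continuity of $w$, shows that (C3) fails with probability at most $C_\epsilon K\exp(-c_\epsilon n/K)$ for large $n$. This tends to zero. On that event's complement, (C1) and (C2) hold almost surely for small $\epsilon$ and large $n$. Moreover,
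$$i_1\le\#\{x_i\le0.2\}=\{w(0)/5+o_P(1)\}\,n/K .$$
Theorems 2(a) and 3(a) give the upper bound in (a).

For the lower bounds, let $I$ be a knot interval, $p$ a cubic polynomial and $a\in\mathbb R^s$. Write $N_I=\sup_I|p|+\|a\|$. By (C4), the conditional mean of $|p(x_i)+z_i^\top a|$ given $x_i$ is at least $c\|a\|$. It is also at least $|p(x_i)|-C\|a\|$. By the equivalence of norms on cubics, its mean given $x_i\in I$ is therefore at least $cN_I$. The variable itself is at most $CN_I$ on $I$.

Apply Bernstein's inequality on a finite net of the unit sphere $\{N_I=1\}$, whose dimension is fixed, and take a union bound over $I$. With probability tending to one, each interval contains at most $Cn/K$ points, and
$$\sum_{x_i\in I}|p(x_i)+z_i^\top a|\ge c\,(n/K)N_I\qquad\text{for all }I,p,a.$$

Call $I$ *light* if at most $c_1n/K$ of its responses are altered. For small $c_1$, the triangle inequality shows that, on a light interval, the loss at $(p,a)$ exceeds the loss at $(0,0)$ by at least
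$$c_2(n/K)N_I-2\sum_{x_i\in I}|y_i|,\tag{8}$$
where $c_2>0$ and $y$ is the uncontaminated response. If $|E|\le c_1n/K$, all intervals are light, and summing (8) bounds every fit. This completes (a).

For (b), let $|E|\le\delta n$. At most $\delta K/c_1$ intervals are not light. Compare a fit $(\hat g,\hat\alpha)$ with the piecewise cubic competitor that has $\alpha=0$, is zero on the light intervals, and equals $\hat g$ on the others. On each of the latter intervals, the two losses differ by at most $C(n/K)\|\hat\alpha\|$. By (8),
$$n\|\hat\alpha\|\{c_2(1-\delta/c_1)-C\delta/c_1\}\le D+2\|y\|_1 .$$
For a small fixed $\delta$, the expression in braces is positive, so $\hat\alpha$ is protected. ∎
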